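# oTutor: Learning the Optimal Personalized Tutor in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online tutor shows a student teaching materials without repetition, observes her feedback, and decides when to give the final exam. The eTutor of Tekin and van der Schaar competes with a myopic benchmark, because there are too many courses to try. We show that the optimal adaptive tutor can be approached efficiently whenever the feedback is Markov and takes a bounded number of values. With $Q$ materials, a tutor within $\epsilon$ of the optimum can be computed with $f(\epsilon)Q^2$ arithmetic operations. More generally, we give an efficient approximation scheme for stochastic dynamic programs with boundedly many states and single-use actions. The previous scheme, due to Fu, Li and Xu, requires that the state never decreases, and its exponent depends on $\epsilon$. We remove both restrictions. For unknown feedback laws, we obtain a polynomial-time learner whose average regret against the optimal tutor after $n$ students is $\epsilon+\tilde O(\sqrt{Q/n})$. Unless P = NP, the running time cannot be polynomial in $1/\epsilon$, even with five feedback values. No approximation is possible if the feedback law may depend on the position in the course.

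**Keywords:** Online learning, personalized education, stochastic dynamic programming, approximation schemes.

## I. Introduction

A good teaching material often pays off only several steps after it is shown. A review may leave the exam score unchanged and yet prepare the student for an exercise that raises it. A tutor therefore has to plan ahead. It also has to ration its materials, since a question that has been answered cannot be asked again.

Tekin and van der Schaar [1] formalized this problem with the aim of learning the best way to teach each student. Faced with at least $Q!$ possible courses, they compared their algorithm with the *best-first* (BF) tutor, which looks one step ahead. Whether an efficient algorithm can compete with the *optimal* tutor was left open.

We study this question when the next feedback depends on the student's context, her previous feedback and the material shown. This model has few parameters, but its dynamic program has a state for every set of unused materials. Moreover, a student may move back and forth between right and wrong answers, so a good course may branch $\Omega(Q)$ times. We prove three results.

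(*i*) A near-optimal tutor can be computed in polynomial time, with an exponent that depends neither on the accuracy nor on the number of feedback values (Theorem 1). No monotonicity, mixing, submodularity or gap condition is needed.

(*ii*) Such a tutor can be learned online in polynomial time from the feedback and one exam per student (Theorem 2).

(*iii*) Unless P = NP, the scheme cannot be made fully polynomial. It also cannot be extended to unboundedly many feedback values or to slot-dependent feedback (Theorem 3).

The first result is the main one, and it rests on two observations. Although the student's state is not monotone, the *vector of optimal values of all states* can only decrease as materials are used. This bounds the total influence of the materials by the number of states, so a small random reserve can be set aside at little loss. That reserve then lets the tutor steer the student between states that the optimal tutor frequently moves between. Long, cyclic parts of a course can thus be replaced by simple randomized blocks with nearly predictable outcomes.

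### A. Related Work

The regret bounds of [1] and its successor [2] are relative to myopic benchmarks. The closest work on planning is by Fu, Li and Xu [3]. They consider dynamic programs with a constant number of states, $Q$ single-use actions, nonnegative expected profits and a *nondecreasing* state. They obtain value $\mathrm{OPT}-O(\epsilon)\mathrm{MAX}$ in time $Q^{2^{O(\epsilon^{-3})}}$, where MAX is the largest optimal value over initial states. Their framework remains in use with the monotonicity condition [4]. Segev and Singla [5] obtained exponents independent of $\epsilon$ for particular probing and prophet problems. Corollary 1 does this for the whole class of [3], and drops monotonicity.

On the statistical side, square-root regret for adaptive probing was recently obtained in [6], [7]. Those methods need an offline oracle, or a dynamic program that can be exponentially large. Our learner uses optimism in the manner of [8], and a Hellinger and variance argument of the kind used in [6], [7]. The new content of Theorem 2 is its running time.

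| Method | Benchmark | Recurrent states | Running time | Learns |
|---|---|---|---|---|
| [1], [2] | myopic | yes | polynomial | yes |
| [3] | optimal | no | $Q^{f(\epsilon)}$ | no |
| [5] | optimal, special problems | no | $f(\epsilon)\,\mathrm{poly}(Q)$ | no |
| [7] | optimal | yes | exponential in general | yes |
| This paper | optimal | yes | $f(\epsilon)\,\mathrm{poly}(Q)$ | yes |

*Table I: Guarantees for problems with single-use actions.*

Several tools are borrowed. Shallow trees of blocks, found through additive signatures, come from [9], [3]. Geometric trimming of lists is standard [10]. Stacks of pre-sampled moves are familiar from [11], and arbitrary trajectories are approximated by simple Markov processes in [12]. The first two parts of Theorem 3 adapt the usual hardness argument for paths with forbidden pairs [13].

## II. Formalism, Algorithm and Analysis

### A. Problem Definition

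Students $i=1,\dots,n$ arrive with arbitrary contexts $x_i$ from a finite set $\mathcal X$. There is a set $\mathcal Q$ of $Q$ materials with known costs $c_q\in[0,1]$. Feedback lies in a set $\mathcal A$ of size $A\ge2$ and has initial value $a_0$. The tutor shows each student at most $T\le Q$ distinct materials and then gives the exam. Its reward is the exam score minus the total cost. A tutor that shows nothing earns $0$.

**Assumption 1.** Given the past, a student with context $x$ and latest feedback $a$ responds to material $q$ with feedback drawn from $P_x(\cdot\mid a,q)$. If the exam follows material $q$ and feedback $b$, the score lies in $[0,1]$ and has conditional mean $r_{x,q,b}$. Both $P$ and $r$ are unknown.

These are the variables by which eTutor indexes its estimates, with the slot number removed. The assumption differs from that of [1], which lets the score depend on the whole history but requires the greedy order to be independent of the feedback. Some restriction on history dependence is necessary for our benchmark, since otherwise only one of the $Q!$ orders might be rewarded.

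We solve the planning problem in a more general form. A **single-use program** has states $[m]$ with $m\ge 2$, an initial state $a_0$, terminal rewards $r(a)\in[0,1]$, materials $\mathcal Q$ and a budget $T$. Each material has at most $w$ *options*. An option $j$ consists of a material $q_j$, a state $a_j$ in which it may be used, a cost $c_j\ge0$, and a law $p_j$ for the next state.

A policy uses at most $T$ options, with distinct materials, and may stop at any time. Its value is the expected terminal reward minus the expected cost. OPT denotes the largest value. Options with $c_j>1$ are never useful, so we delete them. All inputs are rational.

### B. The Benchmark Tutor

Let $\mathrm{OPT}_x$ be the largest expected reward of any adaptive tutor that knows $P_x$ and $r_x$. The average regret of a learner is
$$R(n)=\frac1n\,\mathrm E\sum_{i=1}^n\big(\mathrm{OPT}_{x_i}-\text{reward from student }i\big).$$

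The BF tutor starts with the material that gives the best immediate exam score. It stops once no single further material raises that score by more than its cost. The next example separates BF from the optimum and shows why recurrent feedback matters.

**Example 1.** Let $\mathcal A=\{\text{fresh},\text{tired},\text{mastered}\}$, $a_0=\text{fresh}$, $T=Q$ and $c_q=Q^{-2}$. The exam score is $1$ in state mastered and $0$ otherwise. Half of the materials are exercises, which take a fresh student to mastered with probability $2/Q$ and to tired otherwise. The others are reviews, which take a tired student to fresh. In all other cases the feedback is unchanged.

Alternating exercises and reviews earns at least $1-1/e-1/Q$. BF stops after one exercise and earns at most $2/Q$. Any tutor under which the feedback changes at most $k$ times earns at most $2k/Q$.

### C. oTutor

oTutor consists of a planner for single-use programs and a learner that calls it.

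**Parameters.** Fix $\epsilon\le1/10$. For $K\ge1$, put
$$\eta=\frac\epsilon m,\quad \lambda=\frac{\epsilon}{m^2K},\quad \delta=\frac{\epsilon^2\lambda^2}{9m},\quad \theta=\frac\delta\lambda,\quad N=\Big\lceil\frac{8m}{\epsilon\delta}\Big\rceil,\quad \gamma=\theta^2,\quad \sigma=\frac1{\lceil 2m/\gamma\rceil},$$
$$L=\frac{2^{m+7}}{\sigma^4},\quad \xi=\frac\sigma{50},\quad \tau=\frac{\epsilon\xi}{m^2N},\quad \kappa=\frac{\epsilon\eta\theta^2}{8m^2KN},\quad K^+=\frac{2^{m+10}N}{\epsilon\kappa\xi^4}.$$
The relation used most often is
$$N\theta^2\le\epsilon.\tag{1}$$
Let $K_0=1$, $K_{l+1}=K_l^+$ and $T'=T-\lfloor\eta T\rfloor$.

**Drills.** For a set $B$ of options, write
$$c(B)=\sum_{j\in B}c_j,\qquad F_B(a,b)=\sum_{j\in B:\,a_j=a}p_j(b).$$
A *drill* $(C,z,B)$ consists of a set $C\subseteq[m]$, a target $z\in C$, and a set $B$ of options with distinct materials and with $a_j\in C$. A *cut* is a nonempty proper subset $S$ of $C$. For a cut $S$ and a state $b\notin C$, define
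$$F_S(B)=\sum_{a\in S,\ a'\in C\setminus S}F_B(a,a'),\qquad e_B(b)=\sum_{j\in B}p_j(b),\qquad h(B)=\sum_{b\notin C}e_B(b).$$
The drill is *valid* if
$$h(B)\le3\theta,\qquad F_S(B)\ge L,\qquad F_{C\setminus S}(B)\le(1+\sigma/4)F_S(B)\quad\text{for every cut }S.\tag{2}$$
Thus a valid drill rarely leaves $C$, and its flow inside $C$ is large and nearly balanced.

A drill is run from any state of $C$ as follows. Give each option an independent uniform *stamp* in $[0,1]$. Discard the options with $a_j=z$ whose stamps exceed $1-\gamma$. Then repeatedly use the unused option of the current state with the smallest stamp. End when the state leaves $C$ or the current state has no option left.

The *nominal law* $\nu$ of the drill gives mass $e_B(b)$ to each $b\notin C$ and mass $1-h(B)$ to $z$.

**Plans.** A *$K$-plan* is a rooted tree whose nodes are labelled by states, with root label $a_0$. A node with label $a$ is one of the following:

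- a leaf;
- a *single*, holding $B=\{j\}$ with $a_j=a$, with nominal law $\nu=p_j$ and one child for each state;
- a valid drill $(C,z,B)$ with $a\in C$, with one child for $z$ and one for each $b\notin C$.

Every path from the root has at most $N$ singles and at most $N$ drills. It holds at most $T$ options in total, all with distinct materials.

The *nominal value* $W$ of a leaf is $r(a)$. At other nodes it is
$$W=\max\Big\{r(a),\ -c(B)+\sum_b\nu(b)W_{\text{child }b}\Big\}.\tag{3}$$
The plan is executed by stopping where $W=r(a)$, and otherwise running the node and moving to the appropriate child. If a drill ends in $C\setminus\{z\}$, the policy stops.

All nominal values lie in $[0,1]$. Consequently, changing the sets $B$ changes the root value by at most
$$\max_{\text{paths}}\ \sum_{\text{nodes on the path}}\big(|\text{change in }c(B)|+\text{total variation change in }\nu\big).\tag{4}$$

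**The planner.** A *skeleton* is a tree as above with its labels, node types and pairs $(C,z)$, but without the sets $B$. A *filling by* $\mathcal Q'\subseteq\mathcal Q$ gives each non-leaf node a set of options of materials in $\mathcal Q'$. We require only that the states $a_j$ fit the node and that no material occurs twice on a path. The *signature* of a filling lists $|B|$, $c(B)$ and all $F_B(a,b)$ for every node, each increased by $|\mathcal Q'|/Q$. Fillings by disjoint sets of materials can always be united, and their signatures add.

> **PLAN.** For each $K\in\{K_0,\dots,K_{m^2-1}\}$ and each skeleton for that $K$:
>
> 1. Place the materials at the leaves of a balanced binary tree with $D=\lceil\log_2Q\rceil+1$ levels.
> 2. At a leaf, list all fillings by its material. At an internal vertex, list all unions of one filling from each child's list.
> 3. After forming each list, keep one filling per cell of the coordinatewise geometric grid of signatures with ratio $1+\tau/(2D)$.
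> 4. From the final list, retain the fillings that are $K$-plans.
>
> Return the retained plan with the largest nominal value.

**The learner.** Replace each exam score by a Bernoulli variable with that mean. There are then $J=2|\mathcal X|AQ$ unknown distributions: one feedback law for each $(x,a,q)$ and one exam law for each $(x,q,b)$. Each is sampled at most once per student.

Let $\iota=\ln(2AJn^2)$. For a distribution with $s\ge1$ samples and empirical law $\hat p$, the confidence polytope consists of the laws $p$ with
$$\big|\sqrt{p(b)}-\sqrt{\hat p(b)}\big|\le\sqrt{\iota/s}\quad\text{for all }b.$$
The resulting bounds on $p(b)$ are rounded outward to multiples of $1/n$. For $s=0$ every law is allowed. Let $\bar r_{x,q,b}$ be the largest exam mean allowed.

> **oTutor.** For a student with context $x$:
>
> 1. Build a single-use program on $\mathcal A$ and two new states, pass and fail. The terminal reward is $1$ at pass and $0$ elsewhere.
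> 2. For each $a$, $q$, each vertex $p$ of the polytope of $(x,a,q)$, and each $\mathcal Z\subseteq\mathcal A$, create an option of $q$ at $a$ with cost $c_q$. It draws $b\sim p$ and moves to $b$ if $b\notin\mathcal Z$. If $b\in\mathcal Z$, it moves to pass with probability $\bar r_{x,q,b}$ and otherwise to fail.
> 3. Compute a policy with PLAN and run it on the student. Using an option means showing $q$ and giving the exam if the feedback is in $\mathcal Z$.
> 4. Also end the course with the exam if the policy stops in a state of $\mathcal A$, or if the total cost has reached $3\lceil\log_2n\rceil$.
> 5. Update the polytopes with the samples from step 3.

This program has $m=A+2$ and $w\le A^24^A$.

### D. Approximation and Regret Bounds for oTutor

**Theorem 1.** *There is a computable function $f$ and a deterministic algorithm that, given a single-use program and $\epsilon>0$, returns a randomized policy and a number $\underline W$ such that*
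$$\mathrm{OPT}-\epsilon\le\underline W\le\text{value of the policy}.$$
*It uses $f(m,w,\epsilon)\,Q^2$ arithmetic operations on numbers of polynomial length.*

We prove that PLAN has error $26\epsilon$, which suffices after rescaling. Lemma 1 shows that a reserve is cheap, and Lemma 2 that plans behave as their nominal laws predict. Lemma 3 shows that a near-optimal plan exists.

An *inventory* $\omega=(U,t)$ consists of a set of unused materials and a remaining budget. Let $\omega-B$ be what remains after the options $B$ are used. Let $V(a,\omega)\in[0,1]$ be the optimal value from state $a$. It can only decrease when the inventory shrinks. Put $\Phi(\omega)=\sum_aV(a,\omega)\in[0,m]$.

**Lemma 1 (total influence).** *For all $a$, $U$ and $t\ge1$,*
$$\sum_{q\in U}\big[V(a,U,t)-V(a,U\setminus\{q\},t)\big]\le m,\qquad V(a,U,t)-V(a,U,t-1)\le\frac mt.$$
*If $\mathcal H$ contains each material independently with probability $\eta$, then*
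$$\mathrm E\,V(a_0,\mathcal Q\setminus\mathcal H,T')\ge\mathrm{OPT}-4\epsilon.$$

*Proof.* Run a deterministic optimal policy from $(a,U,t)$. Suppose that its $k$th step is taken in state $b_k$ and changes the inventory from $\omega_k$ to $\omega_{k+1}$. Put $\Delta_k=V(b_k,\omega_k)-V(b_k,\omega_{k+1})$, with $\Delta_k=0$ after stopping. Every coordinate of $V$ is monotone in the inventory, so
$$\sum_k\Delta_k\le\sum_k\big[\Phi(\omega_k)-\Phi(\omega_{k+1})\big]\le m.$$

To *skip* step $k$ means to discard the option about to be used, remain in $b_k$, and continue optimally with inventory $\omega_{k+1}$. The conditional loss is $\Delta_k$. Skipping the step that would use $q$ gives a policy that avoids $q$. Summing its expected loss over $q$ proves the first inequality. Skipping step $k$ gives a policy with budget $t-1$. Summing over $k=1,\dots,t$ proves the second.

Let $U_\rho$ contain each material independently with probability $\rho$, and let $g(\rho)=\mathrm E\,V(a_0,U_\rho,T')$. Differentiating this polynomial (the Margulis–Russo formula) gives
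$$\rho g'(\rho)=\mathrm E\sum_{q\in U_\rho}\big[V(a_0,U_\rho,T')-V(a_0,U_\rho\setminus\{q\},T')\big]\le m.$$
Hence $g(1-\eta)\ge g(1)-2m\eta$. The second inequality gives $g(1)\ge\mathrm{OPT}-2m\eta$. Finally, $m\eta=\epsilon$. ∎

**Lemma 2 (execution).** *From any state of $C$, the final state of a valid drill has a law within total variation $12\theta^2$ of its nominal law. Hence a $K$-plan of nominal value $W$ has value at least $W-12\epsilon$.*

*Proof.* Sample the stamp and the outcome of every option in advance. Consider the *internal walk*, which runs the drill but treats an outcome outside $C$ as leaving the state unchanged. The real drill agrees with it until the first such outcome.

Write $F_S=F_S(B)$. Let $Z_S(s)$ count the options with state in $S$, outcome in $C\setminus S$ and stamp at most $s$. It has mean $sF_S$ and variance at most $F_S$. Let $\mathcal G$ be the event that
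$$|Z_S(s)-sF_S|\le\sigma F_S/8\quad\text{for all cuts }S\text{ and all }s\in\{0,\sigma,2\sigma,\dots,1\}.$$
Chebyshev's inequality gives $\mathrm P(\mathcal G^c)\le2^m(2/\sigma)\cdot64/(\sigma^2L)=\sigma\le\gamma$.

When the internal walk ends, define a *clock* $s_a$ for each $a\in C$. At the final state, the clock is $1-\gamma$ if that state is $z$, and $1$ otherwise. At every other state it is the largest stamp used there, or $0$ if none was used. The options used at $a$ are exactly those with stamp at most $s_a$.

We claim that on $\mathcal G$ any two clocks differ by less than $\gamma$. Otherwise, two consecutive clocks in sorted order differ by at least $\gamma/m\ge2\sigma$. There are then a grid point $s\le1-\sigma$ and a cut $S$ such that the clocks are at least $s+\sigma$ on $S$ and at most $s$ on $C\setminus S$. A walk crosses a cut equally often in the two directions, up to one. Therefore, by (2),
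$$1\ge Z_S(s+\sigma)-Z_{C\setminus S}(s)\ge\Big(s+\frac{7\sigma}8\Big)F_S-\Big(s+\frac\sigma8\Big)\Big(1+\frac\sigma4\Big)F_S\ge\frac{\sigma L}2>1.$$
This contradiction proves the claim. Since $s_z\le1-\gamma$, no clock equals $1$. Thus on $\mathcal G$ the internal walk ends at $z$ and uses every option with stamp at most $1-2\gamma$.

Put $h=h(B)$. Let $E_z$ be the event that no outcome is outside $C$. For $b\notin C$, let $E_b$ be the event that exactly one option has an outcome outside $C$, that this outcome is $b$, and that its stamp is at most $1-2\gamma$. These events are disjoint, and
$$\mathrm P(E_z)\ge1-h,\qquad \mathrm P(E_b)\ge(1-2\gamma)(1-h)e_B(b).$$
On $\mathcal G\cap E_z$ the real drill ends at $z$, and on $\mathcal G\cap E_b$ it ends at $b$. The total variation distance is therefore at most $\gamma+h(2\gamma+h)\le12\theta^2$.

The drill costs at most $c(B)$, and nominal values lie in $[0,1]$. By induction from the leaves, a plan loses at most $12\theta^2N$ against (3). By (1), this is at most $12\epsilon$. ∎

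**Lemma 3 (structure).** *For some $K\in\{K_0,\dots,K_{m^2-1}\}$ there is a $K$-plan of nominal value at least $\mathrm{OPT}-13\epsilon$ with the following slack. Every path holds at most $T'+\eta T/2$ options, every node has $c(B)\le1$, and every drill satisfies*
$$h(B)\le2\theta,\qquad F_S(B)\ge2L,\qquad F_{C\setminus S}(B)\le(1+\sigma/10)F_S(B)\quad\text{for every cut }S.\tag{5}$$

*Proof.* **Step 1: clusters of states.** Draw $\mathcal H$ as in Lemma 1 and run an optimal policy $\pi_{\mathcal H}$ for the inventory $(\mathcal Q\setminus\mathcal H,T')$. Let $y_j$ be the probability that option $j$ is used, averaged over $\mathcal H$ as well. The policy has nonnegative value and obeys the constraints, so
$$\sum_jy_jc_j\le1,\qquad\sum_jy_j\le T,\qquad\sum_{j:\,q_j=q}y_j\le1\quad\text{for all }q.$$

For $a\ne b$, let $F_y(a,b)=\sum_{j:a_j=a}y_jp_j(b)$ be the expected number of moves from $a$ to $b$. There are fewer than $m^2$ such numbers. Hence for one of the listed values of $K$, none of them lies in $(K,K^+]$. Fix this $K$.

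Join $a$ and $b$ if $F_y(a,b)>K^+$ or $F_y(b,a)>K^+$. Call the connected components *clusters*. Let $h_j$ be the probability that option $j$ leaves the cluster of $a_j$. The expected number of moves between clusters is
$$\sum_jy_jh_j\le m^2K.\tag{6}$$

For a cut $S$ of a cluster $C$, put $F_S(y)=\sum_{a\in S,\,b\in C\setminus S}F_y(a,b)$. Every trajectory enters and leaves $S$ equally often, up to one. Together with (6), this gives $|F_S(y)-F_{C\setminus S}(y)|\le2m^2K$. One of these two flows exceeds $K^+$, because $C$ is connected. Since $K^+\ge4m^2K/\xi$,
$$F_S(y)\ge K^+/2,\qquad F_{C\setminus S}(y)\le(1+\xi)F_S(y).\tag{7}$$

We now charge for leaving a cluster, by setting $c'_j=c_j+\lambda h_j$. Let $V'$ and $\Phi'$ be the analogues of $V$ and $\Phi$ for these costs. Evaluating $\pi_{\mathcal H}$ with Lemma 1 and (6) gives
$$\mathrm E\,V'(a_0,\mathcal Q\setminus\mathcal H,T')\ge\mathrm{OPT}-5\epsilon.\tag{8}$$

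**Step 2: the reserve.** We form sets of options $H_1,\dots,H_N$. Independently for each $q\in\mathcal H$, select at most one pair $(j,k)$ with $q_j=q$ and $k\le N$, each pair having probability $\kappa y_j/\eta$. Put the selected option $j$ into $H_k$. This is possible because $N\kappa\le\eta$. Unconditionally, $\mathrm P(j\in H_k)=\kappa y_j$, and different materials are independent. Let $H_k^C$ be the options of $H_k$ whose states lie in the cluster $C$.

Consider three properties:

- (a) $\sum_k\sum_{j\in H_k}(c_j+h_j)\le\theta^2$.
- (b) $\sum_k|H_k|\le\eta T/2$.
- (c) $|F_S(H_k^C)-\kappa F_S(y)|\le\xi\kappa F_S(y)$ for all $k$, all clusters $C$ and all their cuts $S$.

By Markov's inequality, (a) fails with probability at most $2N\kappa m^2K/\theta^2\le\epsilon/4$, and (b) with probability at most $2N\kappa/\eta\le\epsilon/4$. Each $F_S(H_k^C)$ is a sum of independent variables in $[0,1]$, with mean at least $\kappa K^+/2$. By Chebyshev's inequality, (c) fails with probability at most $2^{m+1}N/(\xi^2\kappa K^+)\le\epsilon/2$.

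Since $V'\in[0,1]$, (8) allows us to fix an outcome that satisfies (a)–(c) and
$$V'(a_0,\omega_0)\ge\mathrm{OPT}-6\epsilon,\qquad\text{where }\omega_0=(\mathcal Q\setminus\mathcal H,T').\tag{9}$$
Put $\ell=\ln(2^{m+1}/\theta)$ and $M=5\ell/\xi$. From (c), (7), the definition of $K^+$, and $(1+\xi)^2/(1-\xi)\le1+4\xi$, we get
$$F_S(H_k^C)\ge\frac{\kappa K^+}4\ge\max\Big\{2L,\frac M\xi\Big\},\qquad F_{C\setminus S}(H_k^C)\le(1+4\xi)F_S(H_k^C).\tag{10}$$

**Step 3: one stage.** Let $\bar V(a,\omega)$ be the maximum of $V'(\cdot,\omega)$ over the cluster of $a$. Fix a cluster $C$ and an inventory $\omega$, and let $\bar v=\max_{a\in C}V'(a,\omega)$. Define
$$\mathrm{size}(B)=c'(B)+\Phi'(\omega)-\Phi'(\omega-B).$$

Start at a state of $C$ that attains $\bar v$, and run a deterministic policy that is optimal for $V'$. Let $B$ be the set of options used so far. End the run as soon as one of the following happens:

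- the state leaves $C$;
- the policy wants to stop;
- the policy proposes an option $j$ with $\mathrm{size}(B\cup\{j\})>\delta$, in which case $j$ is not used.

Let $z$ be the final state. In every outcome, $c'(B)\le\delta$ and therefore $h(B)\le\delta/\lambda=\theta$. Also, $V'(b,\omega-B)\ge V'(b,\omega)-\delta$ for every state $b$.

Whether an option enters $B$ is decided before its outcome is seen. Hence $\mathrm P(z=b)=\mathrm E\,e_B(b)$ for $b\notin C$, and $\mathrm P(z\notin C)\le\theta$. Define
$$X=\sum_{b\notin C}e_B(b)\big(V'(b,\omega)-\bar v\big)-c'(B),\qquad Y=\mathbf 1\{z\in C\}\big(V'(z,\omega-B)-\bar v\big).$$
Then $X\le\theta$ and $Y\le0$. Bellman's equation gives $\bar v=\mathrm E[V'(z,\omega-B)-c'(B)]$. Bounding $V'(z,\omega-B)$ by $V'(z,\omega)$ when $z\notin C$, we obtain
$$\mathrm E[X+Y]\ge0.\tag{11}$$

Next, let $n_S$ count the moves of the run from a cut $S$ to $C\setminus S$. For $\beta=\pm\xi$, the process $\exp\big(\beta n_S-(e^\beta-1)F_S(B)\big)$ is a supermartingale starting at $1$. Apply Markov's inequality and $e^\beta-1\le\beta+\beta^2$. With probability at least $1-2^{m+1}e^{-\ell}=1-\theta$, all cuts satisfy
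$$(1-\xi)F_S(B)-\ell/\xi\le n_S\le(1+\xi)F_S(B)+\ell/\xi.$$
Since $|n_S-n_{C\setminus S}|\le1$, these inequalities imply
$$F_{C\setminus S}(B)\le(1+3\xi)F_S(B)+M\quad\text{for every cut }S.\tag{12}$$

The event that $z\in C$ and (12) holds has probability at least $1-2\theta\ge1/2$. Its complement contributes at most $2\theta^2$ to (11), because $X+Y\le\theta$. We may therefore fix one outcome $(B,z)$ in this event with $X+Y\ge-4\theta^2$. For this outcome,
$$-c'(B)+(1-h(B))V'(z,\omega-B)+\sum_{b\notin C}e_B(b)V'(b,\omega-B)\ \ge\ \bar v+X+Y-\theta\delta\ \ge\ \bar v-5\theta^2.\tag{13}$$
Here we used $(1-h(B))Y\ge Y$ and $\delta\le\theta$.

The *stage* of $(C,\omega)$ begins with the drill $(C,z,B)$, which need not be valid yet. Its children $b\notin C$ begin new stages with inventory $\omega-B$. If the policy wanted to stop at $z$, the child $z$ is a leaf. Otherwise that child is a single holding the proposed option $j$, and its children begin new stages with inventory $\omega-(B\cup\{j\})$.

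The action at $z$ is optimal for $V'(z,\omega-B)$, and $\bar V\ge V'$. Thus (13) shows that, under the nominal laws,
$$\mathrm E\big[\text{value after the stage}-\text{its }c'\text{-cost}\big]\ge\bar v-5\theta^2,\tag{14}$$
where the value after the stage is $r(z)$ at the leaf and $\bar V$ otherwise.

**Step 4: bounded depth.** Build stages recursively from $(a_0,\omega_0)$, cutting each path after $N$ stages. Follow a random path under the nominal laws, paying the full cost $c'(B)$ at each node. By (14) and (1), the expected final value minus the expected total $c'$-cost is at least $V'(a_0,\omega_0)-5\epsilon$. In particular, the expected total $c'$-cost is at most $1+5\epsilon\le2$.

Define the *progress* of a stage as its $c'$-cost plus the decrease of $\Phi'$, plus $\delta$ if it reaches its stopping leaf. Each stage reaches its child $z$ with probability at least $1/2$, and its progress is then at least $\delta$. The total expected progress is at most $2+m+\delta\le4m$. So the expected number of stages is at most $8m/\delta$, and the path is cut with probability at most $8m/(\delta N)\le\epsilon$.

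Make the cut nodes leaves and restore the costs $c\le c'$. By (9), the resulting tree has nominal value at least $\mathrm{OPT}-12\epsilon$. Each path holds at most $T'$ options, with distinct materials outside $\mathcal H$.

**Step 5: making the drills valid.** In every stage that is $k$th on its path, replace the drill $(C,z,B)$ by $(C,z,B\cup H_k^C)$. Materials on a path remain distinct. By (b), a path holds at most $T'+\eta T/2$ options, and this integer count is at most $T$.

By (a), each drill now has $h\le\theta+\theta^2\le2\theta$ and cost at most $\delta+\theta^2\le1$. By (10) and (12), $F_S(B\cup H_k^C)\ge2L$ and
$$F_{C\setminus S}(B\cup H_k^C)\le(1+3\xi)F_S(B)+(1+5\xi)F_S(H_k^C)\le(1+\sigma/10)F_S(B\cup H_k^C).$$
This proves (5). Finally, (a) and (4) show that the nominal value falls by at most $N\theta^2\le\epsilon$. ∎

*Proof of Theorem 1.* Consider the value of $K$ and the skeleton of the plan in Lemma 3. Signatures are positive and additive, and each trimming changes a coordinate by a factor of at most $1+\tau/(2D)$. By induction over the $D$ levels, the final list contains a filling whose signature is coordinatewise within a factor $1+\tau$ of the signature of this plan. So each quantity $u$ among $|B|$, $c(B)$ and $F_B(a,b)$ is replaced by a number $u'$ with
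$$|u'-u|\le\tau(1+u).$$

We check that this filling is a $K$-plan.

- A single still holds exactly one option, because $2\tau<1$.
- The number of options on a path grows by at most $\tau(2N+T)\le\eta T/2$. It is an integer no larger than $T'+\eta T$, so it is at most $T$.
- In a drill, $h$ grows by at most $2m^2\tau\le\theta$. Each $F_S$ changes by at most $\tau(m^2+F_S)\le2\tau F_S$. Since $\tau\le\sigma/50$, condition (5) for the old drill implies (2) for the new one.

At each node, the cost changes by at most $2\tau$ and the nominal law by at most $2m^2\tau$. By (4), the nominal value falls by at most $8m^2N\tau\le\epsilon$. PLAN therefore returns a plan with $W\ge\mathrm{OPT}-14\epsilon$. By Lemma 2, we can take $\underline W=W-12\epsilon$.

The number of skeletons, the dimension $d$ of the signatures, and the number of fillings by one material are bounded in terms of $m$, $w$ and $\epsilon$. Signature coordinates lie in $[1/Q,Q+1]$, so a trimmed list has $(D/\tau)^{O(d)}$ entries. There are fewer than $Q$ merges. Since $(\ln Q)^k\le k!\,Q$ for every integer $k\geq 1$, the total work is at most $f(m,w,\epsilon)Q^2$. ∎

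Theorem 1 also covers programs with running profits, which is the setting of [3].

**Corollary 1.** *Suppose that each option earns an expected profit $g_j\ge0$ instead of incurring a cost, and that terminal rewards are arbitrary nonnegative numbers. Let MAX be the largest optimal value over initial states. A policy of value at least $\mathrm{OPT}-3\epsilon\,\mathrm{MAX}$ can be computed in time $f(m+1,w,\epsilon^2)$ times a fixed polynomial in the input length.*

*Proof.* Let $g^*$ be the largest profit or terminal reward, which we may assume is positive. Then $g^*\le\mathrm{MAX}\le(T+1)g^*$. For $\Lambda\ge g^*$, define a program without costs as follows. Option $j$ moves with probability $g_j/\Lambda$ to a new final state of reward $1$, and otherwise acts as before. The old terminal rewards are divided by $\Lambda$.

For any policy, $\Lambda$ times its new value equals
$$\mathrm E\Big[\sum_kg_{j_k}\prod_{l<k}(1-g_{j_l}/\Lambda)+r(\text{final state})\prod_l(1-g_{j_l}/\Lambda)\Big],$$
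where $j_1,j_2,\dots$ are the options it uses in the original program. This is at most its original value. The expected profit after any step is at most MAX, so the difference is at most $\mathrm{MAX}^2/\Lambda$.

Apply Theorem 1 with accuracy $\epsilon^2$ for each $\Lambda=2^lg^*\le2(T+1)g^*/\epsilon$, $l\ge0$. Keep the policy that maximizes $\Lambda\underline W$. Some choice has $\mathrm{MAX}/\epsilon\le\Lambda\le2\mathrm{MAX}/\epsilon$, and for it $\Lambda\underline W\ge\mathrm{OPT}-3\epsilon\,\mathrm{MAX}$. ∎

**Theorem 2.** *Under Assumption 1, let oTutor call the planner with additive error $\epsilon$, and let $n\geq 2$. Then*
$$R(n)\le2\epsilon+O\Big(A\sqrt{\frac{|\mathcal X|Q}{n}}\,\log^2(nA|\mathcal X|Q)\Big).$$
*The time per student is a function of $A$ and $\epsilon$ times a fixed polynomial in the input length and $\log n$.*

*Proof.* **Confidence.** Let $d(p,p')=\sum_b\big(\sqrt{p(b)}-\sqrt{p'(b)}\big)^2$. The binary relative entropy of $u$ from $v$ is at least $(\sqrt u-\sqrt v)^2$. By the Chernoff bound and a union bound, with probability at least $1-1/n$ every polytope contains the true law at all times. When a polytope based on $s$ samples contains the true law $p$, each of its members $p'$ satisfies
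$$d(p,p')\le\frac{9A\iota}{\max\{s,1\}}.\tag{15}$$

Fix a student $i$ on whose arrival all polytopes contain the true laws. Each true feedback law is a mixture of vertices, and $\bar r\ge r$. So the program built for this student has optimal value at least $\mathrm{OPT}_{x_i}$.

**Cost cap.** In that program, let $\pi$ be the computed policy, and let $u_k$ be the probability that its total cost reaches $3k$. Let $\pi_k$ stop when this first happens. Each option costs at most $1$, so
$$\epsilon\ge\mathrm{value}(\pi_k)-\mathrm{value}(\pi)\ge2u_{k+1}-u_k.$$
Hence $u_k\le2^{-k}+\epsilon$. For $k=\lceil\log_2n\rceil$, the policy $\pi_k$ run by oTutor has value at least $\mathrm{OPT}_{x_i}-2\epsilon-1/n$ in the program. Its return, $\mathbf 1\{\text{pass}\}$ minus the cost, lies in an interval of length $3k+2$. The expected reward from the real student is at least the expected return under the true laws.

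**Change of laws.** Rescale the return to $G\in[0,1]$, and reveal the policy's own randomness at the start. The $l$th sample, a feedback or an exam outcome, has conditional law $p_l$ in reality and $p'_l$ in the program. Let $G_l$ be the program's expectation of $G$ given the first $l$ samples. With expectations taken in reality, put
$$\Psi=\mathrm E\sum_l\big|(p'_l-p_l)G_l\big|,\qquad\mathcal D_i=\mathrm E\sum_ld(p_l,p'_l),$$
where $p_lG_l$ denotes the mean of $G_l$ over the $l$th sample. Since $G_{l-1}=p'_lG_l$, the two expectations of $G$ differ by at most $\Psi$.

The identity $p'-p=2\sqrt p\,(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$ gives
$$|(p'_l-p_l)G_l|\le2\sqrt{d(p_l,p'_l)\,\mathrm{Var}_{p_l}G_l}+d(p_l,p'_l).$$
Telescoping the squares $G_l^2$ gives $\mathrm E\sum_l\mathrm{Var}_{p_l}G_l\le1+2\Psi$. By the Cauchy–Schwarz inequality, $\Psi\le2\sqrt{\mathcal D_i(1+2\Psi)}+\mathcal D_i$, and so $\Psi\le4\sqrt{\mathcal D_i}+10\mathcal D_i$. The two expectations also differ by at most $1$. Hence they differ by at most $14\sqrt{\mathcal D_i}$.

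**Summation.** Set $\mathcal D_i=0$ if some polytope is wrong when student $i$ arrives. Each distribution is sampled at most once per student, so (15) gives $\mathrm E\sum_i\mathcal D_i\le9A\iota J(2+\ln n)$. Another application of Cauchy–Schwarz yields
$$R(n)\le2\epsilon+\frac{3k+3}n+14(3k+2)\sqrt{\frac{9A\iota J(2+\ln n)}n}.\qquad∎$$

The statistical term is optimal in $|\mathcal X|$, $Q$ and $n$ up to logarithms. Indeed, the case $T=1$ contains a $Q$-armed bandit for each context, and such a bandit forces total regret $\Omega(\sqrt{Qs})$ over $s\ge Q\ge2$ rounds [14]. For fixed $A$, we may also let $\epsilon$ tend to zero slowly enough that $f\le n$. Then $R(n)\to0$ with time polynomial in the input length and $n$.

## III. Illustrative Results

We illustrate the limits of Theorem 1 with an explicit family of courses. Each has one context and zero costs. The exam score is $1$ when the last feedback is "pass" and $0$ otherwise.

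**Theorem 3.**

*(i) If the feedback law may depend on the slot, it is NP-hard to distinguish $\mathrm{OPT}=1$ from $\mathrm{OPT}=0$, even for $A=5$.*

*(ii) The same holds under Assumption 1 when $A$ is part of the input.*

*(iii) Under Assumption 1 with $A=5$, it is NP-hard to approximate OPT within additive error $\frac13(Q+1)^{-6}$.*

*Proof.* Take a 3-CNF formula and create one material for each occurrence of a literal. Use the states $*,0,1$, with initial state $*$. We define a list of slots, each with some *allowed moves* of the form (state, material, next state). A *private* move has a material of its own. Each variable contributes the following slots.

- The first has private moves from $*$ to $0$ and from $*$ to $1$. It chooses a truth value.
- There is then one slot for each occurrence $o$ of the variable. It has one move at state $0$ and one at state $1$, each keeping the state. The move at the value that falsifies $o$ uses material $o$, and the other is private.
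- The last has private moves from $0$ and from $1$ back to $*$.

After these, each clause contributes one slot, which allows a move from $*$ to $*$ with any occurrence in that clause. Let $T$ be the number of slots, so that $T\le Q$.

Call a course *legal* if it makes an allowed move in every slot and repeats no material. The variable slots consume exactly the false occurrences. So a legal course exists if and only if the formula is satisfiable.

Add absorbing states pass and fail. For (i), send every move that is not allowed to fail, and let the allowed moves of slot $T$ lead to pass. For (ii), also record the slot in the state.

For (iii), we must enforce the order of the slots without recording it. Each pair (state, material) is allowed in at most one slot. Let $v_k=k/(k+1)$. Give a pair allowed in slot $t$ the parameter $\rho=v_{T-t+1}$, and give all other pairs $\rho=v_0=0$. The pair makes its allowed move with probability $\rho^2$. It leads to pass with probability $2\rho(1-\rho)$ and to fail with probability $(1-\rho)^2$. These laws do not depend on the current slot.

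A deterministic tutor shows a fixed sequence of materials until absorption. Let $\rho_1,\dots,\rho_T$ be its parameters, padded with zeros. Its value is $\phi_{\rho_1}\circ\dots\circ\phi_{\rho_T}(0)$, where
$$\phi_\rho(v)=2\rho(1-\rho)+\rho^2v=\frac1{2-v}-(2-v)\Big(\rho-\frac1{2-v}\Big)^2.$$
Each $\phi_\rho$ is nondecreasing, and $1/(2-v_k)=v_{k+1}$. Thus any $k$ steps are worth at most $v_k$, and a legal course is worth exactly $v_T$.

If the course is not legal, let $t$ be the first index with $\rho_t\ne v_{T-t+1}$. Distinct parameters differ by at least $(T+1)^{-2}$, so the value from step $t$ is at most $v_{T-t+1}-(T+1)^{-4}$. That step is reached with probability
$$\prod_{s<t}v_{T-s+1}^2=\Big(\frac{T-t+2}{T+1}\Big)^2\ge(T+1)^{-2}.$$
Hence $\mathrm{OPT}=v_T$ if the formula is satisfiable, and $\mathrm{OPT}\le v_T-(T+1)^{-6}$ otherwise. ∎

Part (iii) explains the term $\epsilon$ in Theorem 2. Suppose that a polynomial-time learner had $R(n)\le\mathrm{poly}(Q)\,n^{-\alpha}$ for some $\alpha>0$. Simulating it on these courses and averaging its rewards would estimate OPT to any inverse-polynomial accuracy. This would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

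## IV. Conclusion

When feedback is Markov and takes boundedly many values, the optimal adaptive tutor can be approximated and learned in polynomial time. The reason is structural: every single-use program has a near-optimal policy made of a bounded number of drills and single steps, however often its state changes.

The result concerns computational complexity and does not give a practical implementation. For fixed $m$ and $w$, our factor $f$ is doubly exponential in a polynomial of $1/\epsilon$. Theorem 3 excludes a polynomial factor, and the true dependence remains open. The case of a hidden student state is also not covered.
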